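# On the convergence of residual methods for indefinite systems of equations: a sharp angle condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spectral residual methods solve $F(x)=0$ by moving only along $\pm F(x_k)$. We determine when such steps suffice for Jacobians whose eigenvalues have modulus between $1$ and $\kappa$ and lie in two sectors, of half-angles $\varphi_+,\varphi_-<\pi/2$, around the positive and the negative real axis. Suppose that $3\max\varphi_\pm+\min\varphi_\pm\le\pi$ and that the angles are not both $\pi/4$. Then repeating a fixed cycle of $O(\kappa^{s})$ residual steps, with $s=\pi/(\pi-\varphi_+-\varphi_-)$, gives local convergence with asymptotic factor at most $1/4$ per cycle. Convergence is global if $F$ is affine, or if its Jacobian is uniformly close to a normal matrix with such a spectrum. On affine systems with a normal matrix and unrestricted dimension, no deterministic method using only values of $F$ has a better worst-case order. For all other angles and large $\kappa$, no choice of steps gives a guarantee independent of the dimension. If moreover both angles are positive, there is an affine system on which every residual method fails from almost every starting point.

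**Keywords** Nonlinear systems of equations · Spectral residual methods · Indefinite Jacobian · Polynomials with real zeros · Worst-case complexity

## 1 Introduction

This work concerns the solution of a system of equations

$$F(x)=0,\tag{1}$$

with $F:\mathbb R^n\to\mathbb R^n$ continuously differentiable, by iterations of the form

$$x_{k+1}=x_k-t_kF(x_k),\qquad t_k\in\mathbb R.\tag{2}$$

We call (2) a *residual sequence*, and any rule that generates one a *residual method*. The spectral methods SANE [7], DF-SANE [6], PAND-SR [11] and SRAND2 [15] are of this type; see [10] for a study of their stepsizes.

Papini, Porcelli and Sgattoni [15] proved that every limit point $x^*$ of SRAND2 satisfies

$$F(x^*)^TJ(x^*)F(x^*)=0,\tag{3}$$

where $J$ is the Jacobian of $F$. This gives $F(x^*)=0$ if $J(x^*)$ is definite, in which case its spectrum lies in one half-plane. If the spectrum meets both half-planes, (3) no longer characterizes solutions. Could a better choice of $t_k$ remove this difficulty, or are the directions $\pm F(x_k)$ themselves inadequate?

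We answer this question in terms of the angular position of the spectrum. For $\varphi_+,\varphi_-\in[0,\pi/2)$ and $\kappa\ge2$, let

$$S_\kappa=\{z\in\mathbb C:\ 1\le|z|\le\kappa,\ \ |\arg z|\le\varphi_+\ \text{ or }\ |\arg(-z)|\le\varphi_-\},\tag{4}$$

and put $\gamma=\pi-\varphi_+-\varphi_-$ and $s=\pi/\gamma$. The bound $|z|\ge1$ only fixes the scaling of $F$. The deciding condition is

$$3\max\{\varphi_+,\varphi_-\}+\min\{\varphi_+,\varphi_-\}\le\pi,\qquad(\varphi_+,\varphi_-)\ne(\pi/4,\pi/4).\tag{5}$$

The inequality says that neither sector is wider than the gap $\gamma$ between them. We prove the following.

- If (5) holds, a fixed cycle of $O(\kappa^s)$ steps converges locally and linearly to any solution whose Jacobian has spectrum in $S_\kappa$. Convergence is global for affine systems and for small perturbations of normal affine systems (Theorems 1 and 2).
- This order is optimal. On normal affine systems of unrestricted dimension, no deterministic method using only values of $F$ does better, whatever directions and storage it uses (Theorem 3).
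- If (5) fails and $\kappa$ is large, residual methods can stagnate for arbitrarily many steps. If both angles are positive, they all fail on one affine system from almost every starting point, even when the steps are chosen with full knowledge of $F$ (Theorem 4).

Thus, on normal affine systems with spectrum in $S_\kappa$ and $\kappa$ large, the restriction to residual directions either costs a constant factor or makes the worst-case complexity infinite.

For affine $F$, (2) is Richardson's iteration with real parameters. The case $\varphi_\pm=0$ is classical [2]; see also [17]. If $\varphi_\pm<\pi/4$, alternating the steps $t$ and $-t$ gives an elementary $O(\kappa^2)$ bound. General spectra are usually treated with complex parameters [13] or Krylov methods, whose rates are described by potential theory [3]. In real arithmetic these methods need directions other than the residual. So do the hybrid nonlinear solvers of [1,5], and the negative stepsizes of [16], which differ between two blocks of variables. We are not aware of an earlier appearance of (5).

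Section 2 presents the algorithm and Sect. 3 contains the analysis. Examples are given in Sect. 4 and open questions in Sect. 5.

**Notations**

We write $\|\cdot\|$ for the Euclidean norm, $F_k$ for $F(x_k)$ and $\mathrm i$ for the imaginary unit. Unless otherwise stated, $c$ and $C$ are positive constants that depend only on $\varphi_\pm$ and may change from line to line. Replacing $F$ by $-F$ if necessary, we assume $\varphi_+\ge\varphi_-$. We set $\theta_1=\varphi_+$ and $\theta_2=\pi-\varphi_-$, and call the half-lines $\arg z=\theta_1$ and $\arg z=\theta_2$ *the rays*. A *normal system* is a map $F(x)=Ax-b$ with $A$ real and normal.

## 2 The cyclic algorithm

A *cycle* is a finite list $(t_1,\dots,t_m)$ of real numbers. Its polynomial is

$$p(z)=\prod_{i=1}^m(1-t_iz),$$

and $\mathcal R$ denotes the set of all such polynomials. If $F(x)=Ax-b$, performing the steps of the cycle multiplies the residual by $p(A)$. Since the $t_i$ are real,

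$$|p(x+\mathrm iy)|\ \text{ is a nondecreasing function of }|y|\qquad(x,y\in\mathbb R).\tag{6}$$

We safeguard the cycles with SRAND2. An iteration of that method takes a coefficient $\beta_k$ with $|\beta_k|\in[\beta_{\min},\beta_{\max}]$ and finds $x_{k+1}=x_k\pm\lambda_k\beta_kF_k$ by backtracking on $\lambda_k$ [15, Algorithm 2.1]. It enforces

$$\|F_{k+1}\|\le(1+\eta_k)\|F_k\|,\qquad\eta_k>0,\qquad\sum_k\eta_k\le\eta<\infty.\tag{7}$$

We do not impose (7) inside a cycle.

> **Algorithm 2.1: The cyclic residual algorithm**
>
> Given $x_0$, a cycle $(t_1,\dots,t_m)$ and the parameters of SRAND2.
>
> For $k=0,1,2,\dots$ do
>
> 1. If $F_k=0$, stop.
> 2. Set $y_0=x_k$ and $y_i=y_{i-1}-t_iF(y_{i-1})$ for $i=1,\dots,m$.
> 3. If $\|F(y_m)\|\le\frac12\|F_k\|$, set $x_{k+1}=y_m$.
> 4. Otherwise compute $x_{k+1}$ from $x_k$ by one iteration of SRAND2.

The algorithm stores a fixed number of vectors, and its accepted steps form a residual sequence.

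We now describe the cycle. Under (5) we have $2\varphi_\pm\le\gamma$, and equality cannot hold for both signs. Hence $1\le s<2$, and

$$c_+:=\cos(s\varphi_+)\ge0,\qquad c_-:=\cos(s\varphi_-)>0,\qquad c_+\le c_-.\tag{8}$$

For $s>1$, the model for the distribution of the steps is the infinite measure

$$d\mu_0(t)=\frac s\pi\,c_{\operatorname{sign}t}\,|t|^{-1-s}\,dt.\tag{9}$$

It is nonnegative by (8), and this is where (5) enters. Lemma 1 below replaces it by a probability measure $\mu$. Let

$$T(y)=\inf\{t:\mu((-\infty,t])\ge y\},\qquad0<y<1,$$

be the quantile function of $\mu$. Given $N=2^q$ and $h>0$, our cycle consists of the numbers

$$h\,T(j/N),\qquad j=3,\dots,N-1.\tag{10}$$

To order them, list $0,\dots,N-1$ in bit-reversed order and delete $0,1,2$. The purpose of this ordering is stability, as in the cyclic Chebyshev method [8].

## 3 Convergence analysis

Theorems 1 and 2 show that (5) is sufficient, Theorem 3 shows that the resulting complexity is optimal, and Theorem 4 shows that (5) is necessary.

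We begin with the measure $\mu$. The integral used in its construction is the classical one for the growth of canonical products with zeros on a ray [9].

**Lemma 1** *Let (5) hold. There are $\rho\in(0,1/4]$ and a probability measure $\mu$ on $\mathbb R$ such that*

$$U(z):=\int\log|1-tz|\,d\mu(t)\le0\quad\text{for $z$ on the rays with }|z|\le\rho.\tag{11}$$

*On $\{|t|>2\}$, $\mu$ has a density that is at most $C|t|^{-1-s}$, and at least $c|t|^{-1-s}$ for $t<-2$.*

**Proof** If $s=1$, the rays are real. Let $\mu$ be the law of $1/\zeta$, where $\zeta$ has the arcsine distribution on $[-1,1]$. Its density is $1/(\pi|t|\sqrt{t^2-1})$ for $|t|>1$. The logarithmic potential of the arcsine distribution is constant on $[-1,1]$, so $U=0$ there.

Let $1<s<2$. For $|\arg z|<\pi$, integration by parts gives

$$\int_0^\infty\big(\log(1+tz)-tz\big)\,s\,t^{-1-s}dt=-z^2\int_0^\infty\frac{t^{1-s}}{1+tz}\,dt=\frac{\pi z^s}{\sin\pi s}.$$

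The equality between the real parts of the first and last expressions extends to the negative axis by monotone convergence. Apply it to $z=re^{\mathrm i\theta}$, with $0\le\theta\le\pi$, and to $-\bar z$. We obtain

$$
\begin{aligned}
U_0(z)&:=\int\big(\log|1-tz|+t\operatorname{Re}z\big)\,d\mu_0(t)\\
&=r^s\,\frac{c_-\cos s\theta+c_+\cos s(\pi-\theta)}{\sin\pi s}=r^s\sin s(\theta-\theta_1).
\end{aligned}
$$

The last equality uses $c_+=\cos s\theta_1$ and $c_-=-\cos s(\pi-\theta_1)$. Since $s(\theta_2-\theta_1)=\pi$, the function $U_0$ vanishes on both rays.

For $0<\delta<1$, the number $B=-\int_{|t|>\delta}t\,d\mu_0$ satisfies $0\le B\le C\delta^{1-s}$. Let $\mu_\delta$ be the restriction of $\mu_0$ to $\{|t|>\delta\}$, plus a mass $B/\delta$ at $t=\delta$. This measure is finite and its first moment is zero. Hence, for $|z|<1$ and $\operatorname{Im}z\ge0$,

$$\int\log|1-tz|\,d\mu_\delta=U_0(z)-\sum_{k\ge2}\frac{a_k}k\operatorname{Re}z^k,$$

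where $a_k=\int t^k\,d(\mu_\delta-\mu_0)$ satisfies $|a_k|\le C\delta^{k-s}$. Put $a_1=0$.

By Dirichlet's simultaneous approximation theorem, there is a positive integer $d$ with $\cos d\theta_1>0$ and $\cos d\theta_2>0$. Since $\cos\theta_2<0$, we have $d\ge2$. Let $P$ be the polynomial of degree less than $d$ such that

$$\int_{-2}^{-1}t^kP(t)\,dt=-a_k\quad(1\le k<d),\qquad\int_{-2}^{-1}t^dP(t)\,dt=\delta-a_d.$$

This linear system is nonsingular, because a solution of the homogeneous system satisfies $\int_{-2}^{-1}tP^2dt=0$. Its matrix does not depend on $\delta$, so $P\to0$ as $\delta\to0$.

Since $c_->0$, we can fix $\delta$ so small that $\mu_\delta+P\,\mathbf 1_{[-2,-1]}\,dt$ is nonnegative. The integral of $\log|1-tz|$ against this measure is

$$U_0(z)-\frac\delta d\operatorname{Re}z^d+O(|z|^{d+1}),$$

which is nonpositive on both rays near the origin. Dividing the measure by its mass gives $\mu$. □

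**Theorem 1** *Let (5) hold and $\kappa\ge2$. For suitable $N$ and $h$, the cycle (10) has length $m\le C\kappa^s$, its steps satisfy $|t_i|\le C$, and for all $z\in S_\kappa$*

$$|p(z)|\le\frac14,\qquad\Big|\prod_{i=j}^k(1-t_iz)\Big|\le\exp(C\log^2\kappa)\quad(1\le j\le k\le m).\tag{12}$$

**Proof** We first take $h=1$ and fix $z$ on one of the rays, with $0<|z|\le\rho$. Put $\ell(y)=\log|1-T(y)z|$. By (11), $\int_0^1\ell\le0$.

The function $t\mapsto|1-tz|$ is convex and $T$ is nondecreasing. Hence $(0,1)$ splits into an initial interval $Y_1$, on which $\ell$ is nonincreasing, and its complement $Y_2$, on which $\ell$ is nondecreasing.

*Means of $\ell$.* Let $x=\operatorname{Re}z$, which is nonzero, and let $v\ge\log2$. If $|1-tz|<e^{-v}$, then $|1-tx|<e^{-v}$. Thus $t$ lies in an interval of length $2e^{-v}/|x|$ on which $|t|>1/(2|x|)\ge2$. By Lemma 1, the $\mu$-measure of this interval is at most $C|z|^se^{-v}$. Consequently, for every interval $I\subset(0,1)$ of length $1/M$,

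$$-M\int_I\ell\le\log2+\int_0^\infty\min\{1,CM|z|^se^{-v}\}\,dv\le C+\log(1+M|z|^s).\tag{13}$$

*The whole cycle.* Divide $(0,1)$ into $N$ equal cells, and let $1\le j\le N-1$. If $j/N\in Y_1$, then $\ell(j/N)$ is at most the mean of $\ell$ over the cell to its left. If $j/N\in Y_2$, the same holds for the cell to its right. These $N-1$ cells are distinct. Applying (13) to the remaining cell gives

$$\prod_{j=1}^{N-1}|1-T(j/N)z|\le C(1+Z^s),\qquad Z:=N^{1/s}|z|.$$

The density bounds give $|T(j/N)|\le CN^{1/s}$ for all these $j$. They also give $|T(j/N)|\ge cN^{1/s}$ for $j=1,2$, provided $N\ge N_0$ for a suitable constant $N_0$. For large $Z$, the two factors omitted in (10) therefore have modulus at least $cZ$. Since $s<2$, there is a constant $Z_0$ such that

$$\prod_{j=3}^{N-1}|1-T(j/N)z|\le CZ^{s-2}\le\frac14\qquad\text{if }Z\ge Z_0.\tag{14}$$

*Parts of the cycle.* Consider the bit-reversed list before the deletions. Any range of consecutive positions is a disjoint union of at most $2q$ dyadic blocks. For a block of length $M$, exactly one of its points $j/N$ lies in each cell $[l/M,(l+1)/M)$.

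Call such a point regular if it is not deleted, its cell is neither the first nor the last, and its cell is contained in $Y_1$ or in $Y_2$. At a regular point, $\ell$ is at most its mean over the preceding cell or the following cell, respectively. The cells used in this way are distinct.

At most six points of the block are not regular, so at most six cells are unused. Each nonregular point contributes at most $C\log N$ to the logarithm of the product. By (13), the mean of $\ell$ on each unused cell is at least $-C\log N$. The block therefore contributes at most $C\log N$, and the whole range at most $C\log^2N$.

*Scaling.* Take $h=\rho\cos\varphi_+/\kappa$. Let $N$ be the smallest power of two with $N\ge N_0$ and $hN^{1/s}\ge Z_0$. Then $N\le C\kappa^s$ and $|t_i|\le ChN^{1/s}\le C$.

Given $z\in S_\kappa$, let $z'$ be the point on the rays with the same real part. Then $|\operatorname{Im}z'|\ge|\operatorname{Im}z|$ and $h\le|hz'|\le\rho$. By (6), the bounds just proved at the point $hz'$ imply (12). □

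**Theorem 2** *Let $F$ be continuously differentiable.*

*(i) For any cycle, every limit point of Algorithm 2.1 satisfies (3).*

*Now let (5) hold, and consider the cycle of Theorem 1.*

*(ii) Let $F(x^*)=0$, and let $J(x^*)$, not necessarily normal, have spectrum in $S_\kappa$. Run Algorithm 2.1 with the cycle repeated $r$ times, where $r$ satisfies $\|p(J(x^*))^r\|<1/2$. Such an $r$ exists, and $r=1$ works in the normal case. If $x_0$ is close enough to $x^*$, or if $F$ is affine, all cycles are accepted and*

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le4^{-r}.$$

*(iii) There is $C_1$, depending only on $\varphi_\pm$, with the following property. Let $A$ be a real normal matrix with spectrum in $S_\kappa$, and suppose that $\|J(x)-A\|\le\exp(-C_1\log^2\kappa)$ for all $x$. Then, from every $x_0$, all cycles are accepted and $\{x_k\}$ converges to a solution. For $0<\epsilon\le1/2$, the inequality $\|F_k\|\le\epsilon\|F_0\|$ is reached within $C\kappa^s\log(1/\epsilon)$ evaluations.*

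**Proof** (i) If $j$ cycles are accepted before iteration $k$, then (7) gives $\|F_k\|\le2^{-j}e^\eta\|F_0\|$. So $F_k\to0$ if infinitely many cycles are accepted. Otherwise all iterations from some index on are SRAND2 iterations. In that case [15, Theorem 3] states that every limit point satisfies (3).

(ii) Let $A=J(x^*)$ and let $\Phi$ be the map defined by Step 2. Then $\Phi(x^*)=x^*$ and $\Phi'(x^*)=p(A)^r$. By (12), $p(A)$ has spectral radius at most $1/4$, which proves the existence of $r$. Since $A$ is nonsingular,

$$F(\Phi(x))=p(A)^rF(x)+o(\|F(x)\|)\qquad\text{as }x\to x^*.$$

Thus Step 3 succeeds near $x^*$. For every $\epsilon>0$ there is a norm in which $\Phi$ reduces the distance to $x^*$ by the factor $4^{-r}+\epsilon$ near $x^*$ [14, Sect. 10.1]. The claim follows. If $F$ is affine, there are no remainder terms and the argument is global.

(iii) Let $H=\exp(C\log^2\kappa)\ge1$ bound both $|t_i|$ and the partial products in (12). Choose $C_1$ so that $\|J(x)-A\|\le1/(8mH^3)$. Integrating $J$ along each step gives

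$$F(y_i)=\big(I-t_i(A+E_i)\big)F(y_{i-1}),\qquad\|E_i\|\le1/(8mH^3).$$

With $P_{j,k}=\prod_{i=j}^k(I-t_iA)$, we obtain

$$F(y_k)=P_{1,k}F(y_0)-\sum_{i=1}^kt_iP_{i+1,k}E_iF(y_{i-1}).$$

Normality gives $\|P_{j,k}\|\le H$. By induction on $k$, the sum has norm at most $\|F(y_0)\|/4$, and $\|F(y_k)\|\le2H\|F(y_0)\|$. Since $\|P_{1,m}\|\le1/4$, the cycle is accepted. The residuals then decrease geometrically and the step lengths are summable, so the iterates converge to a solution. Each halving costs $m\le C\kappa^s$ evaluations. □

The cycle depends on spectral bounds. If the inequality in (5) is strict, these can be dispensed with at a small loss in the exponent.

**Corollary 1** *There is a residual method, using no spectral information, with the following property. Suppose that $3\max\varphi_\pm+\min\varphi_\pm<\pi$, $s'>s$ and $a>0$. On every normal system with spectrum in $aS_\kappa$, each halving of the residual takes at most $C'\kappa^{s'}(1+\log^2a)$ evaluations, where $C'$ depends only on $\varphi_\pm$ and $s'$.*

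**Proof** Enumerate the pairs of rational angles satisfying (5). For $j,k\ge1$ and $l\in\mathbb Z$, take the cycle of Theorem 1 for the $j$th pair and $\kappa=2^k$, and divide its steps by $2^l$. Define its weight as its length times $j^2k^2(1+l^2)$.

For $B=2,4,8,\dots$, try from the current iterate every cycle of weight at most $B$. Accept the first one that halves the residual, and restart the search. Round $B$ costs $O(B)$ evaluations, since $\sum_{j,k,l}j^{-2}k^{-2}(1+l^2)^{-1}<\infty$.

Some rational pair has angles slightly larger than $\varphi_\pm$, satisfies (5), and has exponent less than $s'$. Its cycle with $2^l\le a<2^{l+1}$ and $2\kappa\le2^k<4\kappa$ halves the residual. The weight of this cycle is at most $C'\kappa^{s'}(1+\log^2a)$. □

For the lower bounds we need two standard tools.

**Lemma 2** *Let $D$ be the part of a closed sector of opening $\omega\le\pi$ with $1\le|z|\le R$. Let $v$ be subharmonic near $D$. Suppose that $v\le0$ on the straight sides, $v\le M_1$ on the inner arc and $v\le M_2$ on the outer arc, where $M_1,M_2\ge0$. Then*

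$$v(z)\le2|z|^{-\pi/\omega}M_1+2(|z|/R)^{\pi/\omega}M_2,\qquad z\in D.$$

**Proof** In the upper half of the unit disc, the harmonic measure of the semicircle at $w$ is

$$\frac2\pi\arg\frac{1+w}{1-w}\le\frac4\pi\arctan|w|\le2|w|.$$

Compose it with suitable rotations of $z^{-\pi/\omega}$ and $(z/R)^{\pi/\omega}$. The combination of these two functions with weights $M_1$ and $M_2$ dominates $v$ on $\partial D$, apart from the corners. The maximum principle concludes the proof. □

**Lemma 3** *Let $\nu$ be a probability measure on $S_\kappa$, and let $m\ge1$. There are a real normal matrix $A$ with spectrum in $S_\kappa$ and a unit vector $b$ such that $\|p(A)b\|^2=\int|p|^2d\nu$ for every real polynomial $p$ of degree at most $m$.*

**Proof** Only finitely many moments of $\nu$ are involved. By Carathéodory's theorem, we may assume that $\nu$ consists of finitely many masses $\nu_j$ at points $z_j$. Let $A$ be block diagonal, its $j$th block being multiplication by $z_j$ on $\mathbb C\simeq\mathbb R^2$. Let the $j$th block of $b$ have norm $\sqrt{\nu_j}$. □

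The next proof combines a potential-theoretic estimate with the minimax argument of [4] and a resisting oracle in the style of [12].

**Theorem 3** *Let $\varphi_\pm\in[0,\pi/2)$, $\kappa\ge2$ and $m\ge1$. Consider any deterministic method, defined in all dimensions, that starts at $x_0=0$ and chooses each $x_k$ from $F_0,\dots,F_{k-1}$. There is a normal system with spectrum in $S_\kappa$ and $F_0\ne0$ on which*

$$\|F_m\|\ge\exp(-Cm\kappa^{-s})\,\|F_0\|.$$

**Proof** Let $p$ be any real polynomial of degree at most $m$ with $p(0)=1$. Put

$$E=\max_{S_\kappa}|p|,\qquad v=\log|p/E|,\qquad M(r)=\max_{|z|\le r}\max\{v(z),0\}.$$

Since $v\le0$ on $[\kappa/2,\kappa]$, Bernstein's bound on the growth of a polynomial outside an interval gives $M(\kappa)\le Cm$. If $\kappa\ge4$, Lemma 2 applied in the two gaps between the sectors gives

$$M(4)\le\tfrac12M(1)+2(4/\kappa)^sM(\kappa).$$

As $M(1)\le M(4)$, it follows that $M(1)\le Cm\kappa^{-s}$. This bound is immediate if $\kappa<4$. Since $-\log E=v(0)\le M(1)$, we get $E\ge E_m:=\exp(-Cm\kappa^{-s})$.

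By the minimax theorem, there is a probability measure $\nu$ on $S_\kappa$ with $\int|p|^2d\nu\ge E_m^2$ for all such $p$. Let $A_0,b_0$ be given by Lemma 3, and define

$$G(y)=(A_0\oplus I_{m+1})y-(b_0,0),\qquad\mathcal K_k=\operatorname{span}\{b_0,\dots,A_0^{k-1}b_0\}.$$

We construct an orthogonal $Q$ such that $F(x)=Q^TG(Qx)$ is the required system. We define $Q$ as an isometry on a growing subspace $V$, starting with $V=\{0\}$. Before $x_k$ is processed, we maintain $QV\subset\mathcal K_k\oplus\operatorname{span}\{e_1,\dots,e_k\}$, where the $e_j$ are the coordinate vectors of $\mathbb R^{m+1}$.

- If $x_k\notin V$, extend $Q$ by sending the normalized component of $x_k$ orthogonal to $V$ to $(0,e_{k+1})$.
- If then $G(Qx_k)\notin QV$, send any unit vector orthogonal to $V$ to the normalized component of $G(Qx_k)$ orthogonal to $QV$.
- Return $F_k=Q^{-1}G(Qx_k)$.

These operations preserve the stated inclusion. After processing $x_m$, complete $Q$ to an orthogonal matrix.

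The first block of $Qx_m$ lies in $\mathcal K_m$. Hence the first block of $G(Qx_m)$ is $-p(A_0)b_0$ for a real polynomial $p$ of degree at most $m$ with $p(0)=1$. Therefore $\|F_m\|\ge E_m$, while $\|F_0\|=1$. □

We turn to the necessity of (5). The following alternative holds for every spectral set.

**Lemma 4** *For a nonempty compact set $K\subset\mathbb C$, exactly one of the following holds:*

*(a) some $p\in\mathcal R$ satisfies $\max_K|p|<1$;*

*(b) some probability measure $\nu$ on $K$ satisfies $\int\log|1-tz|\,d\nu(z)\ge0$ for every real $t$.*

**Proof** Under (b), $\int\log|p|\,d\nu\ge0$ for all $p\in\mathcal R$, which excludes (a).

Suppose that (a) fails, and put $k_M(t,z)=\max\{\log|1-tz|,-M\}$. Given $t_1,\dots,t_l$, we have $\max_{z\in K}\sum_jw_jk_M(t_j,z)\ge0$ for all nonnegative integer weights $w_j$. By scaling and continuity, this holds for all nonnegative weights. The minimax theorem gives a probability measure $\nu$ with $\int k_M(t_j,z)\,d\nu\ge0$ for each $j$.

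By weak compactness and monotonicity in $M$, one measure satisfies these inequalities for all $t$ and $M$. Letting $M\to\infty$ proves (b). □

The next lemma is the main step. A polynomial that is small on both rays must grow like $\exp(r^{\pi/\gamma})$ in the gap. If its zeros are real, it must then decay comparably fast along the positive axis. A sector wider than the gap does not permit such decay.

**Lemma 5** *Let $3\varphi_++\varphi_->\pi$. There are $\kappa_0\ge2$ and $\delta>0$ such that every nonconstant $p\in\mathcal R$ satisfies*

$$\max_\Gamma\log|p|>\delta\log|p(\mathrm i)|>0,$$

*where $\Gamma$ is the part of the rays with $1\le|z|\le\kappa_0$.*

**Proof** The hypothesis means $\gamma<2\theta_1$. Hence $\theta_1>\pi/4$ and $\sigma:=\pi/(2\theta_1)<s$. Define

$$u=\log|p|,\qquad g(r)=u(\mathrm ir)=\frac12\sum_i\log(1+t_i^2r^2),\qquad L(r)=\sum_i\frac{t_ir}{1+t_i^2r^2}.$$

The function $g$ is positive and increasing for $r>0$, and $g(ar)\le a^2g(r)$ for $a\ge1$.

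Let $\kappa_0=2R/\cos\theta_1$, where $R$ is large, and let $\delta\le1/4$. Suppose that $u\le\xi:=\delta g(1)$ on $\Gamma$. By (6), $u\le\xi$ on $S_{2R}$. The constants below do not depend on $p$, $R$ or $\delta$.

*Step 1: $g$ controls $u$.* For real $\tau$ we have

$$\log|1-\tau w|+\frac{\tau\operatorname{Re}w}{1+\tau^2}\le C\log(1+\tau^2)\qquad(|w|=1),\tag{15}$$

$$\log|1-\tau w|+\frac{\tau\operatorname{Re}w}{1+\tau^2}\ge-C_W\log(1+\tau^2)\qquad(w\in W),\tag{16}$$

$$\int_1^2\log|1-\tau y|\,dy+\frac32\,\frac\tau{1+\tau^2}\ge-C\log(1+\tau^2),\tag{17}$$

where $W$ is any compact subset of $\mathbb C\setminus\mathbb R$. Indeed, each left-hand side is $O(\tau^2)$ near zero, equals $\log|\tau|+O(1)$ near infinity, and is bounded in the required direction on compact sets.

Let $1\le r\le R$. Summing (17) over $\tau=t_ir$, and then over $\tau=-t_ir$, gives

$$\int_1^2u(\pm ry)\,dy\pm\tfrac32L(r)\ge-Cg(r).$$

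The integrals are at most $\xi\le g(r)$, so $|L(r)|\le Cg(r)$. Now (15) and (16) yield

$$\max_{|z|=r}u(z)\le Cg(r),\qquad u(re^{\mathrm i\theta_1/2})\ge-Cg(r)\qquad(1\le r\le R).\tag{18}$$

*Step 2: growth in the gap.* Apply Lemma 2 to $u-\xi$ between the rays, at the point $\mathrm ir$. By (18),

$$g(r)-\xi\le Cr^{-s}g(1)+C(r/R)^sg(R).$$

Fix $r_0\ge2$ with $Cr_0^{-s}\le1/4$, and assume $R\ge2r_0$. Since $g(1)\le g(r_0)$ and $\delta\le1/4$, we obtain

$$g(r_0)\le CR^{-s}g(R).\tag{19}$$

*Step 3: decay on the positive axis.* Put $\chi=\cos\theta_1$, so that $2\chi^2<1$. For real $\tau$, the inequality $(1-\chi\tau)^2\ge0$ gives

$$|1-\tau e^{\mathrm i\theta_1}|^2-|1-2\chi\tau|=\tau^2+2\min\{0,1-2\chi\tau\}\ge(1-2\chi^2)\tau^2.$$

Hence there is $c_0>0$ such that

$$|1-\tau e^{\mathrm i\theta_1}|^2\ge|1-2\chi\tau|\Big(1+\frac{(1-2\chi^2)\tau^2}{1+2|\tau|}\Big)\ge|1-2\chi\tau|\,(1+\tau^2)^{c_0}.$$

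Multiplying over $\tau=t_ir$ gives

$$u(2\chi r)\le2u(re^{\mathrm i\theta_1})-2c_0g(r).$$

If $2\chi r\in[R/2,R]$, then $R/4\le r\le\kappa_0$, and the right-hand side is at most $2\xi-c_0g(R)/8$. Fix $\delta=\min\{1/4,c_0/16\}$. The superharmonic function $v=\xi-u$ then satisfies

$$v\ge0\ \text{ on }S_{2R},\qquad v\ge c_0g(R)/16\ \text{ on }[R/2,R].\tag{20}$$

*Step 4: propagation towards the origin.* Write $z=re^{\mathrm i\theta}$ and put $k=\pi/\log2$. On the region $R/2\le r\le R$, $0\le\theta\le\theta_1$, consider the harmonic function

$$\sin\Big(k\log\frac{2r}R\Big)\,\frac{\sinh k(\theta_1-\theta)}{\sinh k\theta_1}.$$

It is at most $1$ on the real side and vanishes on the other three sides. By (20) and the minimum principle, $v$ dominates $c_0g(R)/16$ times this function.

Let $R_1=R/\sqrt2$. Using symmetry and $\cos\sigma\theta\le\sigma(\theta_1-|\theta|)$, we get

$$v(R_1e^{\mathrm i\theta})\ge c\,g(R)\cos\sigma\theta,\qquad|\theta|\le\theta_1.$$

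A second application of the minimum principle, on $1\le r\le R_1$, $|\theta|\le\theta_1$, gives

$$v(re^{\mathrm i\theta})\ge c\,g(R)\,R_1^{-\sigma}(r^\sigma-r^{-\sigma})\cos\sigma\theta.$$

Evaluate this at $r_0e^{\mathrm i\theta_1/2}$ and use (18) and (19):

$$cR^{-\sigma}g(R)\le v(r_0e^{\mathrm i\theta_1/2})\le Cg(r_0)\le CR^{-s}g(R).$$

Since $\sigma<s$, this is impossible once $R$ exceeds a constant depending only on the angles. □

**Theorem 4** *Suppose that (5) fails. There is $\kappa_0$, depending only on $\varphi_\pm$, for which the following statements hold.*

*(i) For every $m$ there is a normal system with spectrum in $S_{\kappa_0}$ on which every residual sequence from $x_0=0$ satisfies $\|F_k\|\ge\|F_0\|>0$ for all $k\le m$.*

*(ii) If both angles are positive, there is a real normal matrix $A$ with spectrum in $S_{\kappa_0}$ such that, for every $b$ and almost every $x_0$, all residual sequences for $F(x)=Ax-b$ satisfy $\inf_k\|F_k\|>0$. Unless $\varphi_+=\varphi_-=\pi/4$, the same failure occurs for every real matrix close enough to $A$.*

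**Proof** If $\varphi_+=\varphi_-=\pi/4$, take $\kappa_0=2$ and $\Lambda=\{\pm e^{\pm\mathrm i\pi/4}\}$. Every $p\in\mathcal R$ satisfies

$$|p(e^{\mathrm i\pi/4})|^2\,|p(e^{3\mathrm i\pi/4})|^2=\prod_i(1+t_i^4)\ge1.\tag{21}$$

Otherwise $3\varphi_++\varphi_->\pi$, and we take $\kappa_0$ from Lemma 5.

(i) In both cases, alternative (a) of Lemma 4 fails for $S_{\kappa_0}$. Let $\nu$ be as in (b). Jensen's inequality gives $\int|p|^2d\nu\ge1$ for every $p\in\mathcal R$, and Lemma 3 provides the system.

(ii) We first find a finite set $\Lambda\subset S_{\kappa_0}$, closed under conjugation, such that

$$\max_\Lambda|p|\ge1\qquad\text{for every }p\in\mathcal R.\tag{22}$$

If both angles equal $\pi/4$, this follows from (21). Otherwise we use the notation of Lemma 5. Since both angles are positive, a closed $\epsilon_0$-neighbourhood $W$ of $\Gamma$ avoids both coordinate axes. We claim that, for a sufficiently small $\epsilon\le\epsilon_0$, (22) holds for every finite set $\Lambda$ with

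$$\max_{z\in\Gamma}\operatorname{dist}(z,\Lambda)<\epsilon.\tag{23}$$

Suppose that $|p|<1$ on $\Lambda$. The set $\Lambda\cap W$ contains points on both sides of the imaginary axis. Summing (16) over $\tau=t_i$ at two such points gives $|L(1)|\le Cg(1)$. For $z\in W$ and real $t$,

$$\Big|\frac t{1-tz}-\frac t{1+t^2}\Big|=\frac{t^2}{1+t^2}\,\frac{|t+z|}{|1-tz|}\le C\log(1+t^2).$$

Therefore $|\nabla u|=|p'/p|\le Cg(1)$ on $W$. It follows that $u\le C\epsilon g(1)$ on $\Gamma$, which contradicts Lemma 5 if $C\epsilon\le\delta$. This proves the claim. A sufficiently fine finite subset of $\Gamma$, together with its conjugate, can serve as $\Lambda$.

Let $A$ be a real normal matrix with spectrum $\Lambda$. For each eigenvalue $z$, choose a unit left eigenvector $w_z$. Along any residual sequence, $w_z^*F_k=p_k(z)\,w_z^*F_0$ with $p_k\in\mathcal R$. By (22),

$$\|F_k\|\ge\min_z|w_z^*F_0|.$$

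The right-hand side is positive for all $x_0$ outside finitely many proper affine subspaces.

This last argument does not use normality. Condition (23) and nonsingularity persist under small perturbations of $A$, which proves the final assertion. □

**Remark 1** The last argument also gives an exact test for an individual nonsingular matrix $A$. Apply Lemma 4 to its spectrum. In case (a), repeating one cycle solves $Ax=b$ from every starting point. In case (b), every residual method fails from almost every starting point.

Positivity of both angles is needed in Theorem 4(ii). If $\varphi_-=0$, the finitely many negative eigenvalues can be made zeros of $p$, and short positive steps then deal with the remaining ones. By Theorem 4(i), when $\varphi_+>\pi/3$ and $\kappa\ge\kappa_0$, the number of steps required cannot be bounded independently of the dimension.

**Remark 2** The obstruction is specific to residual directions. The set $S_\kappa\cup\{0\}$ has connected complement for all angles. Runge's theorem therefore gives a real polynomial with $p(0)=1$ and $|p|\le1/2$ on $S_\kappa$. Hence GMRES retains a dimension-independent rate on the normal systems of Theorem 4.

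## 4 Illustration

The examples in this section are exact; we report no numerical experiments. Table 1 lists the worst-case number of residual steps needed to halve $\|F\|$ on normal systems with spectrum in $S_\kappa$, for large $\kappa$.

**Table 1** Consequences of Theorems 1, 3 and 4

| $\varphi_+$ | $\varphi_-$ | Number of steps |
|---|---|---|
| $0$ | $0$ | $\Theta(\kappa)$ |
| $\pi/4$ | $0$ | $\Theta(\kappa^{4/3})$ |
| $\pi/6$ | $\pi/6$ | $\Theta(\kappa^{3/2})$ |
| $\pi/3$ | $0$ | $\Theta(\kappa^{3/2})$ |
| $3\pi/10$ | $\pi/10$ | $\Theta(\kappa^{5/3})$ |
| $\pi/3$ | any positive angle | infinite |
| $\pi/4$ | $\pi/4$ | infinite |

A small example shows how a cycle works beyond the angle $\pi/4$. Let $A$ be a real normal matrix of order four, with eigenvalues $z_1=3+4\mathrm i$, $z_2=-1+\mathrm i/4$ and their conjugates. The angles are about $53.1^\circ$ and $14.0^\circ$, so (5) holds.

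Suppose that the components of $F_0$ in the two invariant planes have squared norms $1/4$ and $3/4$. Then

$$F_0^TAF_0=0,\qquad F_0^TA^2F_0=-\frac{67}{64}.$$

Thus $x_0$ satisfies (3). Every nonzero step increases the residual norm, and so does every pair of steps $(t,-t)$ with $t\ne0$.

Now take one step $-1$, followed by ten steps $1/10$. The polynomial $p(z)=(1+z)(1-z/10)^{10}$ satisfies

$$|p(z_1)|^2=32\,(0.65)^{10}<\frac49,\qquad|p(z_2)|^2=\frac{(1.210625)^{10}}{16}<\frac49.$$

This cycle multiplies the residual norm by less than $2/3$ from every point. As in Lemma 1, a long step of one sign is balanced by many short steps of the other.

## 5 Conclusions and outlook

Condition (5) describes exactly the two-sided sectors for which residual steps give a dimension-independent guarantee for every $\kappa$. When it holds, these steps attain the optimal worst-case order among deterministic derivative-free methods on normal systems. When it fails, no linesearch or spectral coefficient can provide such a guarantee.

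For nonlinear $F$, our convergence rates are local or require a nearly constant Jacobian. Outside that setting, Algorithm 2.1 retains only the guarantee (3). It remains open whether the bound $\exp(C\log^2\kappa)$ in (12) can be made polynomial in $\kappa$, and whether a Barzilai–Borwein type rule can replace the search in Corollary 1.
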